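# On Restricted Hyper Temporal Problems: Earliest Schedules and an Equivalence with Circuit-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2018 Comin and Rizzi combined Hyper Temporal Networks with the constraints of the Restricted Disjunctive Temporal Problem. With multi-head hyperarcs and single-variable ($\mathtt t_2$) disjunctions, a least schedule can be found in pseudo-polynomial time. With two-variable ($\mathtt t_3$) disjunctions the problem is strongly NP-complete, and no time bound was given.

We determine how far the least-schedule method extends to the second case. Suppose that $k$ time-points occur in $\mathtt t_3$-constraints, each with fewer than $\Delta$ distinct lower bounds, where $\Delta\ge3$. We prove that there are at most $\Delta^{k/2}$ pointwise-minimal non-negative feasible schedules, and that this number is attained for every even $k$. The bound follows from a theorem of Moon–Moser type: a graph partitioned into $k$ chains of nested neighborhoods, each with fewer than $\Delta$ vertices, has at most $\Delta^{k/2}$ maximal independent sets.

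For integer data in unary, the proof gives a polynomial-time reduction to Circuit-SAT with $\lceil\frac k2\log_2\Delta\rceil$ inputs. A converse reduction matches this number up to an additive $O(\log\Delta)$. In particular, for fixed $W\ge1$, integer data in $[-W,W]$ can be handled in time $(2W+2)^{k/2}$ times a polynomial. This base can be lowered if and only if exhaustive search for Circuit-SAT can be improved by an exponential factor.

## 1 Introduction

Many algorithms for temporal reasoning raise the time-points until they reach the least non-negative feasible schedule. This works for Simple Temporal Networks (STNs) [6] and for multi-head Hyper Temporal Networks [3], because their feasible schedules are closed under pointwise minimum.

Kumar's Restricted Disjunctive Temporal Problem (RDTP) [11] adds two kinds of constraints to an STN. A $\mathtt t_2$-constraint confines one time-point to a union of intervals. A $\mathtt t_3$-constraint has the form $(l_1\le X\le u_1)\vee(l_2\le Y\le u_2)$. Comin and Rizzi [4] solved RDTPs by combining least schedules with 2-SAT, and then added hyperarcs. They gave a pseudo-polynomial algorithm for hyperarcs with $\mathtt t_2$-constraints ($\mathtt t_2$HyTP), and proved strong NP-completeness for hyperarcs with $\mathtt t_3$-constraints ($\mathtt t_3$HyTP). The latter is the one problem in their summary table without a time bound.

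With $\mathtt t_3$-constraints the least schedule gives way to a family of minimal ones, which we call *earliest* schedules. We ask how large this family can be, and whether searching it can be avoided. Let $k$ time-points occur in $\mathtt t_3$-constraints, each with fewer than $\Delta$ distinct lower bounds.

The case $\Delta=2$ is essentially Boolean. Porschen and Speckenmeyer [14] solve conjunctions of Horn clauses and 2-clauses by enumerating minimal vertex covers, of which there are at most $3^{k/3}$ by the theorem of Moon and Moser [13]. We use their reduction to graphs, adapted to ordered domains.

For $\Delta\ge3$ the bounds known to us are not sharp. Moon–Moser gives $3^{k(\Delta-1)/3}$, and choosing one threshold per time-point gives $\Delta^k$ (compare [2]). Counting maximal empty orthants [10] gives the exponent $\lfloor k/2\rfloor$ for fixed $k$, but with a factor depending on $k$, so it does not determine the base. General disjunctive temporal problems with $n$ time-points and integer data bounded by $W$ are solvable in time $2^{O(n(\log n+\log W))}$ [5].

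The time lower bounds in [5] assume the Exponential Time Hypothesis, whose refutation has recently been reported (see [12]). None of our theorems assumes a complexity hypothesis.

*Contributions.* Put
$$\mu(k,\Delta)=\Delta^{k/2}\quad(\Delta\ge3),\qquad \mu(k,2)=3^{k/3}.$$
We prove that a multi-head network has at most $\mu(k,\Delta)$ earliest schedules, and construct networks attaining this number. The main step is an extremal theorem on graphs, whose proof also numbers the maximal independent sets efficiently.

Our second contribution uses this numbering. For unary integer data, we show that $\mathtt t_3$HyTP is equivalent to Circuit-SAT on $\log_2\mu(k,\Delta)+O(\log\Delta)$ inputs. This determines its optimal base in $k$ in terms of the optimal base $2^\sigma$ of Circuit-SAT. We make no claim about the value of $\sigma$.

| Quantity (multi-head networks, $\Delta\ge3$) | Exact value | Conditions | See |
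|---|---|---|---|
| Maximum number of earliest schedules | $\Delta^{k/2}$ | $k$ even | Sect. 3, 4 |
| Worst-case number of black-box least-schedule calls | $\Delta^{k/2}$ | $k$ even, deterministic | Sect. 4 |
| Optimal base in $k$ | $\Delta^{\sigma/2}$ | $\Delta$ fixed, unary integer data | Sect. 5 |
| Optimal base in $k$ | $(2W+2)^{\sigma/2}$ | integer data in $[-W,W]$, $W\ge1$ fixed | Sect. 5 |

**Table 1.** Overview of the results.

## 2 Background

### 2.1 Restricted Hyper Temporal Networks

**Definition 1** ([3, 4]). A *multi-head RHyTN* $\mathcal H$ has a finite set $\mathcal T$ of time-points and finitely many constraints on a schedule $s:\mathcal T\to\mathbb R$, of three kinds:

- hyperarcs $s(t_A)\ge\min_{v\in H_A}\{s(v)-w_A(v)\}$, with tail $t_A$ and heads $H_A$;
- $\mathtt t_2$-constraints $\bigvee_i(l_i\le X\le u_i)$;
- $\mathtt t_3$-constraints $(l_1\le X\le u_1)\vee(l_2\le Y\le u_2)$, with $X\ne Y$.

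A schedule satisfying all constraints is *feasible*, and RHyTP asks whether one exists. The problem $\mathtt t_3$HyTP is the case without $\mathtt t_2$-constraints.

A hyperarc with one head is an ordinary difference constraint. The *data* of $\mathcal H$ are its weights and interval endpoints. Reversing time exchanges multi-head and multi-tail networks [4, Proposition 5]. Our results therefore have multi-tail versions, with upper bounds in place of lower bounds.

**Definition 2.** $\mathcal H$ is a *$(k,\Delta)$-network* if at most $k$ time-points occur in $\mathtt t_3$-constraints, and each has at most $\Delta-1$ distinct lower bounds in these constraints. An *earliest schedule* is a pointwise-minimal element of the set of non-negative feasible schedules.

For integer data in $[-W,W]$ one can always take $\Delta=2W+2$.

### 2.2 Chained Graphs

Let $\Gamma(v)$ denote the open neighborhood of a vertex $v$ in a simple graph. We abbreviate "maximal independent set" to MIS.

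**Definition 3.** A *chain* of *range* $a$ is a sequence of vertices $v_1,\dots,v_{a-1}$ with $\Gamma(v_1)\subseteq\dots\subseteq\Gamma(v_{a-1})$. Its *bottom* is $v_1$ and its *top* is $v_{a-1}$. A *chained graph* is a graph with a partition of its vertices into chains.

A chain is independent, since an edge inside it would force a loop. An MIS containing $v_t$ contains no neighbor of $v_1,\dots,v_t$, so it contains all these vertices. Thus every MIS meets a chain in one of its $a$ initial segments. Induced subgraphs of chained graphs are chained, with empty chains discarded.

For chains $i,j$, draw an *arc* $i\to j$ if the top of $i$ is adjacent to the bottom of $j$. Equivalently, the top of $i$ is adjacent to all of $j$. Equivalently again, the bottom of $j$ has some neighbor in $i$.

## 3 A Moon–Moser Theorem for Chained Graphs

We would like to give weight $\sqrt a$ to a chain of range $a$, and branch without increasing the total weight. This fails, because branching creates chains of range 2, and a triangle has $3>2^{3/2}$ MISs. We therefore give shorter chains a small extra weight, which vanishes at range $\Delta$. This is a measure-and-conquer analysis [8]. It can get stuck, but only when all chains are arranged in pairs, and in that case we can lower $\Delta$ itself.

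Fix $\Delta\ge3$ and put
$$p=\tfrac{25}{24},\qquad \delta=\max\Big\{\tfrac1{72},\ \tfrac1{12(\Delta-2)}\Big\},\qquad q=1-\delta .$$
Define $g=g_\Delta$ by $g(1)=1$ and
$$g(a)=a+\min\{a/24,\ \delta(\Delta-a)\}\qquad(2\le a\le\Delta).$$
The *weight* of a chained graph $G$ with ranges $a_1,\dots,a_k\le\Delta$ is $\Phi_\Delta(G)=\prod_i\sqrt{g(a_i)}$.

**Lemma 1.** *The following hold.* (The proof is in Appendix A.)

1. *$a\le g(a)\le pa$, $g(2)=25/12$, and $g(\Delta)=\Delta$.*
2. *The increment $g(a)-g(a-1)$ is at least $q$. It is at most $p$ if $a\ge3$, and at least $p$ if $a\le\Delta/4$.*
3. *Deleting a vertex multiplies $\Phi_\Delta^2$ by at most $1-q/\Delta$.*
4. *If $\Delta\ge9$, then $g_{\Delta-1}(a-1)\le g_\Delta(a)-1$.*
5. *$\sqrt{g(d)}+\sqrt{g(d')}\le\sqrt{(d+1)(d'+1)}$.*

A *branch* consists of an independent set $F$ and a set $E$ of forbidden vertices. It *covers* an MIS $I$ if $F\subseteq I$ and $I\cap E=\emptyset$. In that case $I\setminus F$ is an MIS of the *residual graph* $G-(F\cup\Gamma(F)\cup E)$. Indeed, a residual vertex outside $I$ has a neighbor in $I$, and that neighbor is not in $F$.

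To *take* a vertex means to put it and its predecessors in its chain into $F$. A *split* is a list of branches that together cover every MIS. It is *light* if the weights of its residual graphs sum to at most $\Phi_\Delta(G)$. Every chain $j$ has three splits:

- **(S1)** Take the top of $j$, or forbid it.
- **(S2)** Take the bottom of $j$, or forbid all of $j$.
- **(S3)** Take the bottom of $j$, or, for one arc $i\to j$, take the first vertex of $i$ adjacent to that bottom.

An arc $i\to j$ is *sole* if no other arc enters $j$. For such an arc we write $a,b$ for the ranges of $i,j$. The neighbors of the bottom of $j$ are then the last $d$ vertices of $i$, for some $d\ge1$. The first of these is the *pivot*, and $m$ denotes the number of neighbors of the pivot outside $j$.

**Lemma 2.** *If $i\to j$ and $j\to i$ are both sole, and both have $m=0$, then there is a light split, which we call* **(S4)**.

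*Proof.* Let $d,d'$ be the parameters of the two arcs, and assume by symmetry that $c:=a-d\le b-d'$. Two branches take the respective pivots. An MIS containing neither pivot contains the bottom of $i$, so it meets $i$ in one of $c-1$ initial segments. The vertices of $j$ before its pivot have neighbors only in $i$, so this segment determines the intersection with $j$. These $c-1$ further branches delete both chains.

After division by the weight of the other chains, the total weight is at most
$$\sqrt{g(d)}+\sqrt{g(d')}+c-1\le\sqrt{(d+1)(d'+1)}+c-1\le\sqrt{(c+d)(c+d')}\le\sqrt{g(a)g(b)},$$
by Lemma 1 and the Cauchy–Schwarz inequality. ∎

Call $G$ *irreducible* if it is non-empty, no two consecutive vertices of a chain have equal neighborhoods, and none of the splits (S1)–(S4) is light. In such a graph every bottom has a neighbor, by (S3). Hence the $t$-th vertex of a chain has at least $t$ neighbors. Also, if a sole arc $i\to j$ has $m=0$, then the bottom of $i$ has neighbors only in $j$, so $j\to i$ is a sole arc.

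The next two lemmas describe the arcs of an irreducible graph.

**Lemma 3.** *Let $i\to j$ be a sole arc of an irreducible graph. Then $\Delta\ge15$, $d=1$, $a,b>\Delta/4$ and $m<\Delta/34$, and no other arc leaves $i$. If $m\ge1$, then also $a\ge10$ and $b\le2a$.*

*Proof.* Consider (S3) at $j$. The first branch leaves ranges $a-d$ and $b-1$. The second leaves ranges $d$ and $1$, and multiplies the squared weight of the other chains by some factor
$$\lambda\le(1-q/\Delta)^m\le(1+qm/\Delta)^{-1}.\tag{1}$$
Put
$$A=g(a-d),\quad B=g(b-1),\quad x=g(a)-A,\quad z=g(b)-B,\quad \gamma=\lambda g(d).$$
Thus $x\ge qd$, $z\ge q$ and $\gamma\le p\lambda d$. The split is not light, so $\sqrt{AB}+\sqrt\gamma>\sqrt{(A+x)(B+z)}$. Squaring gives
$$2\sqrt{AB\gamma}+\gamma>Az+Bx+xz.\tag{2}$$
Since $Az+Bx\ge2\sqrt{ABxz}$, it follows that
$$\gamma>xz,\qquad\text{and hence}\qquad p\lambda>q^2.\tag{3}$$

For $\Delta\le14$ we have $p(1-q/\Delta)\le q^2$. To check this, use $q=11/12$ for $\Delta=3$, $q\ge23/24$ for $4\le\Delta\le7$, and $q=71/72$ for $8\le\Delta\le14$. By (1) and (3), every sole arc would then have $m=0$. So Lemma 2 would apply to our arc and its reverse, contrary to irreducibility. Therefore $\Delta\ge15$ and $q=71/72$.

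The pivot has at least $a-d$ neighbors, of which $b-1$ lie in $j$. Thus
$$a-d\le b-1+m.\tag{4}$$
A calculation, given in Appendix A, shows that (1)–(4) force $d=1$.

Now (3) reads $\lambda>xz\ge q^2$. If $a\le\Delta/4$ or $b\le\Delta/4$, then $xz\ge pq>1$, which is impossible. From (1) we get $qm/\Delta<q^{-2}-1$, so $m<\Delta/34$. The pivot is the top of $i$, so a second arc leaving $i$ would make the second branch delete another whole chain. That would give $\lambda\le1/2$, again impossible.

Finally let $m\ge1$. Then $1-q/\Delta>q^2$, so $\Delta\ge36$ and $a\ge10$. If $b>2a$, then $B/A\ge2/p=1.92$, so $q(A+B)\ge2.07\sqrt{AB}$. But (2) gives $q(A+B)<2\sqrt{AB}+0.03$, a contradiction because $AB\ge1$. ∎

Put $\psi(5)=4.5$, and $\psi(a)=a$ for $a\ne5$. Let $\Pi(i)$ be the product of $\psi$ over the ranges of all chains $j$ with $i\to j$.

**Lemma 4.** *In an irreducible graph, a chain $i$ of range $a$ satisfies $\Pi(i)\le\psi(a)^2$. If $a\ge4$, the inequality is strict, and moreover $\Pi(i)<4.54a$.*

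*Proof.* Let $P$ be the product of the ranges of the out-neighbors of $i$, and $Q$ the product of their $g$-values. Then $P$ is an integer and $\Pi(i)\le P\le Q$. Taking the top of $i$ deletes $i$ and all its out-neighbors. Since (S1) is not light,
$$Q<T:=\big(\sqrt{g(a)}-\sqrt{g(a-1)}\big)^{-2}.$$

*Case $a\ge4$.* Here $q\ge23/24$, so
$$T\le 2\big(g(a)+g(a-1)\big)/q^2<1.135(4a-2).$$
This gives $P\le15$ for $a=4$, $P\le20<4.5^2$ for $a=5$, and $P<a^2$ for $a\ge6$.

*Case $a=3$.* As $g(3)\ge3$, we have $T\le12$ and $P\le11$. If $\Delta\ge10$, then $g(3)\ge3+7/72$, which gives $T<10$ and $P\le9$. If $\Delta<10$, then $P>9$ is possible only with out-neighbors of ranges 2 and 5, and then $\Pi(i)=9$.

*Case $a=2$.* Here $T<5.1$, so it suffices to exclude a single out-neighbor of range 5. If $\Delta\ge20$, then $g(5)>5.2$, which excludes it. Let $\Delta<20$. By Lemma 3 no sole arc enters $i$, so the only vertex of $i$ has a neighbor in a further chain. Taking the vertex deletes that neighbor too. Hence $5\le Q<T(1-q/\Delta)<5$, a contradiction. ∎

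Comparing the arcs that enter a chain with those that leave it now gives the structure of irreducible graphs.

**Proposition 1.** *If $G$ is irreducible, then $\Delta\ge15$, and the chains can be partitioned into pairs $(i,j)$ such that the top of $i$ is the only neighbor of the bottom of $j$.*

*Proof.* Suppose that $i\to j$ and $j\to h$ are sole, with parameters $m$ and $m'$, and that $h\ne i$. Each of the $a-1$ vertices of $i$ has a neighbor that is not adjacent to its predecessors. These neighbors are distinct and adjacent to the top of $i$, so at most $m$ of them lie outside $j$. Thus at least $a-1-m$ vertices of $i$ are adjacent to the top of $j$. By Lemma 3,
$$\Delta/4-1<a-1\le m+m'<\Delta/17,$$
which is false for $\Delta\ge15$.

Each chain has at most one sole arc entering it and at most one leaving it. So the sole arcs form vertex-disjoint 2-cycles and single arcs. No other arc meets a 2-cycle, by Lemma 3. A single sole arc $i\to j$ has $m\ge1$, and therefore
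$$\Pi(j)<4.54b\le9.08a<\psi(a)^2.\tag{5}$$

Let $U$ be the set of chains outside the 2-cycles. It remains to prove that $U$ is empty. Let $U'\subseteq U$ consist of the chains that no sole arc enters, and write $a_i$ for the range of $i$. Let $L$ be the product of $\psi(a_j)$ over all non-sole arcs $i\to j$.

At least two arcs enter each chain of $U'$, so
$$L\ge\prod_{i\in U'}\psi(a_i)^2.$$
Now group the arcs by their tails. A chain $i\in U'$ meeting no sole arc contributes $\Pi(i)\le\psi(a_i)^2$. The two ends of a single sole arc $i\to j$ together contribute $\Pi(j)<\psi(a_i)^2$, by (5). This proves the opposite inequality, so equality holds throughout.

Consequently there are no single sole arcs. Every $i\in U$ has in-degree two, has range 2 or 3, and satisfies $\Pi(i)=a_i^2$. Hence it has exactly two out-neighbors, both of its own range. Suppose $j\in U$.

- If $j$ has range 2, each of the three branches of (S3) deletes three chains. The split is light, since $3(12/25)^{3/2}<1$.
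- If $j$ has range 3, put $r=\sqrt{g(2)/g(3)}\le5/6$ and $u=g(3)^{-1/2}\le3^{-1/2}$. When the bottom of $j$ has exactly two neighbors, both are tops, and (S3) has relative weight at most $r^3+2u^3<0.97$. Otherwise the bottom is adjacent to one whole chain and to the top of another. Then (S2) has relative weight at most $r^2u+u<0.98$.

Each case contradicts irreducibility. ∎

**Theorem 1.** *Let $\Delta\ge2$, and let $G$ be a chained graph with at most $k$ chains, each of range at most $\Delta$. Then $G$ has at most $\mu(k,\Delta)$ maximal independent sets. Moreover, there is a polynomial-time algorithm $\mathtt{Decode}(G,\Delta,\rho)$ that outputs each of them for some integer $0\le\rho<\lfloor\mu(k,\Delta)\rfloor$.*

*Proof.* We describe a tree whose nodes have *budgets*, such that the budgets of the children sum to at most that of their parent. Let $\Delta\ge3$. A node $(G,\Delta)$ has budget $\Phi_\Delta(G)$, which at the root is at most $\Delta^{k/2}$. An empty graph is a leaf with budget 1. For other graphs, apply the first rule that fits.

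1. If two consecutive vertices of a chain have equal neighborhoods, delete the second. The MISs correspond bijectively, since each contains both vertices or neither.
2. If one of (S1)–(S4) is light, its residual graphs are the children.
3. Otherwise use the pairs $(i,j)$ of Proposition 1. For each pair in turn, choose between taking the top of $i$ and taking the bottom of $j$. Every MIS agrees with one of these choices.

In rule 3, the first choice deletes both chains, and the second shortens both. Accordingly, replace the factor $\sqrt{g_\Delta(a)g_\Delta(b)}$ of the budget by $1$ or by $\sqrt{g_{\Delta-1}(a-1)g_{\Delta-1}(b-1)}$. By Lemma 1(4) and Cauchy–Schwarz, the two new factors sum to at most
$$1+\sqrt{(g_\Delta(a)-1)(g_\Delta(b)-1)}\le\sqrt{g_\Delta(a)g_\Delta(b)}.$$
After the last pair, discard the outcomes in which the taken vertices are not independent. Each remaining residual graph $G'$ has all ranges at most $\Delta-1$, and $\Phi_{\Delta-1}(G')$ is at most the current budget. Continue from $(G',\Delta-1)$.

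For $\Delta=2$ we use Wood's proof [15] of the Moon–Moser theorem. The budget is $3^{|V(G)|/3}$. Choose a vertex $v$ of minimum degree $e$, and branch on taking each vertex of $\{v\}\cup\Gamma(v)$. Each branch deletes at least $e+1$ vertices, and $(e+1)3^{-(e+1)/3}\le1$.

In both cases the depth is polynomial, and every MIS is recovered from a path to an empty graph. This proves the bound.

For the algorithm, round all budgets down. Since $\sum\lfloor y_i\rfloor\le\lfloor\sum y_i\rfloor$, the inequalities persist. In rule 2, use the first split satisfying the rounded inequality. If there is none, no split is light and rule 3 applies. Rounded budgets are computable in polynomial time, being integer parts of square or cube roots of rationals of polynomial length.

Give each node an interval of integers whose length is its rounded budget, and give its children disjoint subintervals. Every empty-graph leaf receives an integer. $\mathtt{Decode}$ follows the intervals containing $\rho$, and fails if it does not reach such a leaf. ∎

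## 4 Earliest Schedules and a Faster Algorithm for RHyTPs

Let $\mathcal H$ be a $(k,\Delta)$-network. By distributivity, a $\mathtt t_3$-constraint is the conjunction of
$$(X\ge l_1\vee Y\ge l_2),\quad(X\le u_1\vee Y\ge l_2),\quad(X\ge l_1\vee Y\le u_2),\quad(X\le u_1\vee Y\le u_2).$$
Call the first of these the *release clause*. The other three are closed under pointwise minimum, as are multi-head hyperarcs and $\mathtt t_2$-constraints.

**Definition 4.** The graph $G_{\mathcal H}$ has a vertex $(X,l)$ for each lower bound $l$ of $X$ in a $\mathtt t_3$-constraint. Vertices $(X,l)$ and $(Y,l')$ are adjacent if some release clause $(X\ge l_1\vee Y\ge l_2)$ has $l\le l_1$ and $l'\le l_2$.

For an independent set $I$, the system $\mathcal H_I$ is obtained from $\mathcal H$ by replacing the release clauses with the bounds $X\ge l$ for all $(X,l)\notin I$.

The vertices of each time-point, listed by decreasing $l$, form a chain of range at most $\Delta$.

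**Lemma 5.** *A schedule is feasible for $\mathcal H$ if and only if it satisfies $\mathcal H_I$ for some MIS $I$ of $G_{\mathcal H}$.*

*Proof.* If $s$ is feasible, then $\{(X,l):s(X)<l\}$ is independent, and any MIS containing it will do. Conversely, each release clause gives an edge between $(X,l_1)$ and $(Y,l_2)$. One end lies outside $I$, so $\mathcal H_I$ implies the clause. ∎

**Theorem 2.** *A multi-head $(k,\Delta)$-network with real data has at most $\mu(k,\Delta)$ earliest schedules. The bound is attained, using only $\mathtt t_3$-constraints, when $\Delta\ge3$ and $k$ is even, and when $\Delta=2$ and $3$ divides $k$.*

*Proof.* If two earliest schedules satisfy the same $\mathcal H_I$, so does their minimum, and hence they are equal. The bound follows from Lemma 5 and Theorem 1.

For $\Delta\ge3$, take $k/2$ disjoint copies of
$$(t\le X\le\Delta-1)\ \vee\ (\Delta-t\le Y\le\Delta-1),\qquad t=1,\dots,\Delta-1.\tag{6}$$
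The $\Delta$ points $(x,\Delta-1-x)$, for integers $0\le x<\Delta$, are feasible and incomparable. Every non-negative feasible point dominates one of them: put $x=\min\{\lfloor X\rfloor,\Delta-1\}$ and, if $x<\Delta-1$, use $t=x+1$. So these are exactly the earliest schedules of (6).

For $\Delta=2$, take disjoint triples of time-points, with $(X=1)\vee(Y=1)$ for each pair in a triple. Each triple has three earliest schedules. ∎

The same examples show that Theorem 1 is sharp.

**Theorem 3.** *Let $\mathcal H$ be a multi-head $(k,\Delta)$-network with integer data in $[-W,W]$. In time polynomial in $|\mathcal H|$ and $W$, one can build a circuit with at most $\lceil\log_2\mu(k,\Delta)\rceil$ inputs that is satisfiable if and only if $\mathcal H$ has a feasible schedule. In particular, RHyTP on such networks is solvable in time $\mu(k,\Delta)\cdot\mathrm{poly}(|\mathcal H|,W)$ and space $\mathrm{poly}(|\mathcal H|,W)$.*

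*Proof.* We first solve $\mathcal H_I$ by the standard method for min-closed constraints [9]. Let $n=|\mathcal T|$. If $\mathcal H_I$ has a solution, select a satisfied disjunct of each constraint. The result is a consistent STN with an added origin, and shortest paths give it an integer solution in $[-nW,nW]$.

On this range introduce Boolean variables $[X\ge t]$, with $[X\ge t+1]\Rightarrow[X\ge t]$, reading thresholds beyond the range as constants.

- A hyperarc becomes $\bigwedge_{v\in H_A}[v\ge t+w_A(v)]\Rightarrow[t_A\ge t]$, for $-nW<t\le nW+1$.
- An integer $t$ excluded by a $\mathtt t_2$-constraint gives $[X\ge t]\Rightarrow[X\ge t+1]$.
- Each remaining constraint is a single Horn clause.

So $\mathcal H_I$ reduces to a Horn formula of size $\mathrm{poly}(|\mathcal H|,W)$.

We may take $k$ and $\Delta$ as small as possible. On input $\rho$, the circuit runs $\mathtt{Decode}(G_{\mathcal H},\Delta,\rho)$, checks that the result $I$ is an MIS, and tests this Horn formula. Theorem 1 and Lemma 5 give correctness. ∎

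The number of subproblems cannot be reduced if the least-schedule solver is used as a black box. Consider an algorithm that knows the time-points and the $\mathtt t_3$-constraints, while the hyperarcs and $\mathtt t_2$-constraints are hidden and unlimited in number. A *call* submits constraints of the kinds occurring in $\mathcal H_I$. It returns the least non-negative schedule satisfying the submitted and the hidden constraints, or reports that none exists.

**Proposition 2.** *For $\Delta\ge3$ and even $k\ge2$, exactly $\Delta^{k/2}$ calls are needed in the worst case to decide deterministically whether a $(k,\Delta)$-network has a non-negative feasible schedule.*

*Proof.* One call per MIS suffices. For the lower bound, take $k/2$ copies of (6) and a time-point $Z$ with the hidden constraint $Z=0$. For each earliest schedule $e$ of the copies, let $A_e$ be the hyperarc $s(Z)\ge\min_{v\ne Z}\{s(v)-e(v)+1\}$.

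If all $A_e$ are present, there is no non-negative feasible schedule. If just $A_e$ is omitted, then $e$ is feasible. Given a call, let $s$ be the least non-negative solution of the submitted constraints and $Z=0$, if there is one. With $Z$ fixed, the hyperarcs are preserved by lowering time-points. So the answer is $s$ if $s$ satisfies the hidden hyperarcs, and is negative otherwise.

Omitting $A_e$ changes the answer only if $A_e$ is the unique hyperarc that $s$ violates. Each call thus distinguishes the full network from at most one of its $\Delta^{k/2}$ feasible variants. ∎

## 5 Equivalence of $\mathtt t_3$HyTPs and Circuit-SAT

To cover arbitrary algorithms, we reverse Theorem 3. The $\mathtt t_3$-constraints choose digits, and the hyperarcs evaluate a monotone circuit that detects rejection.

**Theorem 4.** *Given $\Delta\ge2$ and a circuit $C$ with $N$ inputs, one can build in time $\mathrm{poly}(|C|,\Delta)$ a multi-head $(k,\Delta)$-network that has a feasible schedule if and only if $C$ is satisfiable. It has no $\mathtt t_2$-constraints, and each hyperarc has at most two heads. Moreover:*

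- *if $\Delta\ge3$, then $k=2\lceil N/\log_2\Delta\rceil+2$, and the data are integers of absolute value at most $\lceil\Delta/2\rceil-1$;*
- *if $\Delta=2$, then $k=3\lceil N/\log_23\rceil+2$, the weights lie in $\{-1,0,1\}$, and all interval endpoints are $0$.*

*Proof.* Put $D=\max\{\Delta,3\}$ and $r=\lceil N/\log_2D\rceil$. We use $r$ gadgets, each choosing a digit $x\in\{0,\dots,D-1\}$. A gadget has *signals*, which are statements about $x$, each with its own time-point. For a suitable constant $\tau$, it will have two properties:

- (a) for every feasible schedule there is a digit whose true signals all have time at least $\tau+1$;
- (b) for every digit there is a feasible schedule in which its false signals all have time at most $\tau$.

For $\Delta\ge3$, let $\tau=-1$, $W=\lceil\Delta/2\rceil-1$ and $l_t=t-W-1$. For $1\le t<\Delta$ impose
$$(l_t\le X\le W)\vee(l_{\Delta-t}\le Y\le W),\qquad P_t\ge X-l_t,\qquad \bar P_t\ge Y-l_{\Delta-t}.$$
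Here $P_t$ stands for $x\ge t$, and $\bar P_t$ for $x<t$. For (a), let $x$ count the $t\in\{1,\dots,\Delta-1\}$ with $l_t\le s(X)$. For each $t>x$ the second disjunct must hold. For (b), put $X=l_x$, $Y=l_{\Delta-1-x}$, $P_t=x-t$ and $\bar P_t=t-1-x$.

For $\Delta=2$, let $\tau=0$. Take $X_0,X_1,X_2$, with $(X_c=0)\vee(X_{c'}=0)$ for all $c\ne c'$, and impose $P_c\ge X_c+1$. Here $P_c$ stands for $x\ne c$. At least two of the $X_c$ vanish, which gives (a). For (b), put $X_x=-1$, set the other two to $0$, and put $P_c=X_c+1$.

The $N$ low-order bits of $\sum_{i=1}^r x_iD^{i-1}$ range over all inputs of $C$. Build a circuit on the signals that outputs 1 exactly when $C$ rejects these bits, and push its negations to the inputs. The negation of a signal is another signal or a conjunction of two. We thus obtain a monotone circuit with fan-in two.

Give each gate a time-point $V$. If its inputs are $V',V''$, impose $V\ge\min\{V',V''\}$ for an AND gate, and both $V\ge V'$ and $V\ge V''$ for an OR gate. For the output $O$, add two time-points $Z,Z'$ and
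$$Z\ge O,\qquad Z'\ge O,\qquad (Z=\tau)\vee(Z'=\tau).$$

Given a feasible schedule, choose digits by (a). By induction every true gate has time at least $\tau+1$. Since $s(O)\le\tau$, the output is false, so $C$ accepts.

Conversely, take digits encoding an accepted input and apply (b). Give each gate the minimum or maximum of the times of its inputs. Every false gate then has time at most $\tau$, so $Z=Z'=\tau$ completes a feasible schedule. ∎

For $\Delta=2$ these networks lie, up to time reversal, in the class shown NP-complete in [4, Theorem 9].

Let $\sigma\in[0,1]$ be the infimum of all $s\ge0$ such that Circuit-SAT on $N$ inputs is solvable in time $2^{sN}\mathrm{poly}(|C|)$. The *optimal base* of a class of networks is the infimum of all $c\ge1$ such that feasibility in the class is decidable in time $c^k\,\mathrm{poly}(|\mathcal H|)$.

**Theorem 5.** *For $\mathtt t_3$HyTP and for RHyTP, with integer data in unary, the optimal base is:*

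- *$\Delta^{\sigma/2}$ on $(k,\Delta)$-networks, for every fixed $\Delta\ge3$;*
- *$3^{\sigma/3}$ on $(k,2)$-networks;*
- *$(2W+2)^{\sigma/2}$ on networks with data in $[-W,W]$, for every fixed integer $W\ge1$.*

*The same values hold when hyperarcs have at most two heads.*

*Proof.* Theorem 3 gives the upper bounds. By Theorem 4, base $c$ for $\Delta\ge3$ would solve Circuit-SAT in time $c^{2N/\log_2\Delta}\,\mathrm{poly}(|C|)$. Hence $c\ge\Delta^{\sigma/2}$. For $\Delta=2$ the same argument gives $c\ge3^{\sigma/3}$. For the last item take $\Delta=2W+2$ in both theorems. ∎

When $\Delta$ is unbounded, $\mathtt t_3$HyTP with unary data is W[P]-complete in the parameter $k$. Membership holds because $O(k\log|\mathcal H|)$ nondeterministic bits suffice. For hardness, start from the W[P]-complete problem of satisfying a circuit $C$ with exactly $\kappa$ true inputs [1, 7]. Naming these inputs takes $\kappa\lceil\log_2|C|\rceil$ bits, so Theorem 4 with $\Delta=4\cdot2^{\lceil\log_2|C|\rceil}$ gives $k\le2\kappa+2$.

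## 6 Conclusions and Future Works

For $\Delta\ge3$, adding $\mathtt t_3$-constraints to a multi-head network replaces its least schedule by up to $\Delta^{k/2}$ earliest ones. For fixed $\Delta$ and unary data, searching them has the optimal base in $k$ precisely when exhaustive search has the optimal base for Circuit-SAT.

Theorem 4 uses many time-points outside the $\mathtt t_3$-constraints. It therefore leaves open the optimal base in the total number of time-points, especially for hyperarcs with two heads. We also leave open the exact maximum in Theorem 1 for odd $k$ and $\Delta\ge3$.

## A Appendix: Omitted Proofs

*Proof of Lemma 1.* Item 1 follows from the definition and $\delta(\Delta-2)\ge1/12$.

On $[2,\Delta]$, the function $g$ is the minimum of two affine functions with slopes $p$ and $q$. The first is the smaller when $a\le\Delta/4$, because $\delta\ge1/72$. Together with $g(2)-g(1)=13/12$, this proves item 2. Item 3 follows, since $g(a-1)/g(a)\le1-q/g(a)$ and $g(a)\le\Delta$.

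In item 4 both functions use $\delta=1/72$. For $a\ge3$, passing from $(a,\Delta)$ to $(a-1,\Delta-1)$ increases neither term of the minimum. The case $a=2$ is immediate.

Item 5 is an equality for $d=d'=1$. For $d'=1$ and $d\ge2$, it suffices that $2\sqrt{pd}\le1+23d/24$. This holds at $d=2$, and beyond that the right side grows faster. For $d,d'\ge2$,
$$\big(\sqrt{g(d)}+\sqrt{g(d')}\big)^2\le\tfrac{25}{12}(d+d')\le3(d+d')-3\le(d+1)(d'+1),$$
where the last step is $(d-2)(d'-2)\ge0$. ∎

*Proof that $d=1$ in Lemma 3.* Recall that $\Delta\ge15$, $p=25/24$ and $q=71/72$. Put $a'=a-d$ and $b'=b-1$, so that (4) reads $a'\le b'+m$. Suppose $d\ge2$.

**Case 1: $b>\Delta/4$.** Then $B\ge b'\ge3$ and $B+1>\Delta/4$. Lemma 1(2) gives $A\le B+pm$. By (1) and (3),
$$1-\lambda\ge\lambda qm/\Delta\ge(q^3/p)\,m/\Delta\ge0.92\,m/\Delta .$$
Substitute $2\sqrt{AB\gamma}\le1.3A+B\gamma/1.3$ into (2), and use $x\ge qd$, $z\ge q$ and $\gamma\le p\lambda d$. This gives $(1.3-q)A>dK$, where
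$$\begin{aligned}
K&=qB+q^2-p\lambda\Big(\frac B{1.3}+1\Big)\\
&=\Big(q-\frac p{1.3}\Big)B-(p-q^2)+p(1-\lambda)\Big(\frac B{1.3}+1\Big)\\
&\ge0.184B-0.07+0.184m .
\end{aligned}$$
The last step uses $B/1.3+1>\Delta/5.2$. In particular $K>0$, so
$$0.314B+0.327m\ \ge\ (1.3-q)A\ >\ 2K\ \ge\ 0.368B+0.368m-0.14 .$$
Thus $0.054B<0.14$, contradicting $B\ge3$.

**Case 2: $b\le\Delta/4$.** Now $z\ge p$, so (3) gives $\lambda d>x\ge qd$. Hence $\lambda>q$ and $x<d$. The first inequality and (1) give $m<\Delta/70$.

The second says that $g(a)-a<g(a')-a'\le a'/24$. The minimum defining $g(a)$ is therefore attained by its second term, and $(\Delta-a)/72<a'/24$. Equivalently, $d>\Delta-4a'$.

If $a'\le\Delta/8$, then $d>4a'$. Otherwise $b'\ge a'-m>(62/70)a'$, so $a'<1.13b'$. In either case $a'\le0.57\,b'd$, and hence
$$pA\le p^2a'\le0.625\,Bd.$$
On the other hand, substituting $\gamma\le pd$, $z\ge p$ and $x\ge qd$ into (2) gives
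$$\big(\sqrt{Bd}-\sqrt{pA}\big)^2<(1-q)(B+p)d<0.029\,Bd,$$
because $B\ge1$. The left side is at least $(1-\sqrt{0.625})^2Bd>0.043\,Bd$, a contradiction. ∎
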